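# Robust Leader-Following Consensus with an Uncertain Leader from Summed Relative Outputs: An Exact Graph Condition under Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the leader-following consensus problem for a neutrally stable linear leader whose order, system matrix and output matrix are known to no follower. From the network, each follower receives only a weighted sum of relative outputs, corrupted by a vanishing disturbance. The weights are supported on a given digraph. They are unknown, bounded, time-varying and jointly connected, and no dwell time is assumed. We show that a distributed observer working for all such weights exists if and only if the digraph is reducible in the sense of flow graph theory. Necessity holds for arbitrary causal observers. It persists when the output is the full state and the system matrix is one of three arbitrarily close known matrices, although a spanning tree suffices in that setting once the matrix is known. Sufficiency is proved by an adaptive observer that uses a common clock and each follower's distance from the leader, and whose dimension grows with time. Without the distances, the same observer works on every jointly connected network with symmetric weights among the followers. Finally, we show that reducibility is also the exact condition for the corresponding problem for uncertain Euler-Lagrange systems that exchange no controller variables.

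## I. Introduction

Many cooperative tasks, such as the synchronization of robots and the formation of vehicles, require a group of agents to follow a leader through links whose strengths change with time. For single integrators, it is enough that the links jointly contain a spanning tree rooted at the leader [2], [3]. The distributed observer [4] carries this condition over to a known, neutrally stable leader whose state is measured. The adaptive distributed observer [5], applied there to Euler-Lagrange (EL) systems, needs only the children of the leader to know its system matrix.

The case where no follower knows this matrix was considered in [6] and by Wang and Huang [1]. The observer of [1] learns the leader's frequencies from a single signal, the sum of the differences between the neighbors' estimates and the follower's own. No parameter is transmitted, and no follower needs to know whether the leader is among its neighbors. The network in [1] is static and undirected among the followers, and switching topologies were left for future work.

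Reference [7] replaced the leader's state by its output, for a known number of bounded frequencies and a static undirected network. Reference [8] treated static digraphs, with gains depending on the graph and on bounds for the initial conditions. Reference [9] reached jointly connected switching networks by first estimating the leader's state and parameters and then designing a state-based distributed observer for that estimator. Its network therefore carries more than estimates of the leader's output. For a known leader, [10] gave an output-based observer over jointly connected undirected networks.

These results are sufficient conditions for particular designs. They leave open a basic question: on which time-varying networks can an uncertain leader be learned from the summed differences at all?

In this paper, we answer this question for arbitrary bounded, jointly connected weights on a given digraph, and for observers that tolerate vanishing disturbances. A spanning tree is not enough. The exact condition is *reducibility*, a notion from the analysis of computer programs [11], [12], which roughly says that no loop can be entered from the leader at two places.

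- On a reducible digraph, one observer learns every neutrally stable leader from outputs alone. It needs no bound on the order, frequencies or amplitudes, and no excitation assumption. It also works on any digraph if the weights among the followers are symmetric, which covers the jointly connected switching version of the networks in [1].
- On any other digraph, no causal observer works for all weights. This remains true with full state measurement and arbitrarily small uncertainty in the system matrix.

Our observer uses a common clock and a growing number of states. It establishes solvability, and we make no claim about its efficiency. It combines several known tools: exponential weights with a moving comparator [13], [14], the passivity of softmax learning [15], recentering over epochs [16], and switching on an error monitor [17]. The new step is to order the followers' learning speeds according to dominance in the digraph. The necessity proof splices executions, in the manner of [18].

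Section II formulates the problem, and Section III constructs the observer. Section IV proves necessity and states the characterization. Section V treats EL systems, Section VI gives two examples, and Section VII concludes. The Appendix proves a graph lemma.

**Notation:** $\jmath=\sqrt{-1}$, and $\mathrm{col}$ stacks vectors. $|E|$ is the Lebesgue measure of a set $E$. All signals are piecewise continuous, and all paths, cycles and trees are directed.

## II. Problem Formulation and Assumptions

Consider $N$ followers

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\qquad q_i\in\mathbb R^n, \tag{1}$$

with smooth coefficients and the usual properties [19]: $M_i$ is symmetric and uniformly positive definite, $\dot M_i-2C_i$ is skew symmetric, and $M_ia+C_ib+G_i=Y_i(q_i,\dot q_i,a,b)\Theta_i$ for a known smooth $Y_i$ and an unknown constant $\Theta_i$. The leader is

$$\dot v=Sv,\qquad q_0=Cv,\qquad v\in\mathbb R^m,\ q_0\in\mathbb R^n. \tag{2}$$

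The possible links form a digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$ without self-loops. Node $0$ is the leader. It has no incoming edge, and every node is reachable from it. The edge $(j,i)$ from $j$ to $i$ has a weight $a_{ij}(t)\ge0$, and $a_{ij}\equiv0$ if this edge is absent.

Follower $i$ produces an estimate $\eta_i$ of $q_0$ and receives

$$e_i=e_i^0+d_i,\qquad e_i^0=\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),\qquad \eta_0=q_0, \tag{3}$$

where $d_i$ is a disturbance. A *local observer* is any causal system with input $e_i$ and output $\eta_i$. It may be nonlinear, time-varying and infinite-dimensional. Its design may depend on $i$ and $\bar{\mathcal G}$, but not on the weights.

**Definition 1.** A signal $f$ is *negligible* if $\int_0^t\|f(s)\|ds=O(t^{1-c})$ for some $c\in(0,1)$. It is *vanishing* if, in addition, $f(t)\to0$.

Square integrable signals are negligible, and signals of order $t^{-c}$ are vanishing.

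**Assumption 1.** There are $\bar a,T,\delta>0$ such that, for all $t\ge0$, $\sum_ja_{ij}(t)\le\bar a$ for every $i$, and the edges with $\int_t^{t+T}a_{ij}(s)ds\ge\delta$ contain a spanning tree rooted at node $0$.

**Assumption 2.** The matrix $S$ is diagonalizable over $\mathbb C$ and has its spectrum on the imaginary axis.

We write $\mathcal F_n$ for the set of all $\mathbb R^n$-valued outputs of (2) under Assumption 2, with $m$, $S$, $C$ and $v(0)$ arbitrary.

**Problem 1** (Distributed Observer Problem). Given $\bar{\mathcal G}$ and a family $\mathcal F$ of leader signals, find local observers with the following property. For every $q_0\in\mathcal F$, all weights satisfying Assumption 1 and all vanishing $d_i$, a solution exists on $[0,\infty)$, and along every solution each $\eta_i-q_0$ is vanishing.

**Problem 2** (Leader-Following Consensus Problem). Given $\bar{\mathcal G}$, find causal control laws $\tau_i$ that use only $t$, $q_i$, $\dot q_i$ and

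$$e_i=\sum_{j=0}^Na_{ij}(t)(q_j-q_i)+d_i, \tag{4}$$

and have the following property. For every $q_0\in\mathcal F_n$, all weights satisfying Assumption 1, all vanishing $d_i$ and all initial conditions, a solution exists on $[0,\infty)$, and along every solution $q_i-q_0$ is vanishing and $\dot q_i-\dot q_0\to0$.

**Remark 1.** If $C=I$ and $S$ is known and satisfies Assumption 2, the observer $\dot\eta_i=S\eta_i+e_i$ of [4] solves Problem 1 on every $\bar{\mathcal G}$. Indeed, the variables $e^{-St}(\eta_i-v)$ obey the linear consensus equation with a leader at zero and vanishing inputs. This equation is uniformly exponentially stable under Assumption 1 [3].

**Definition 2** ([11], [12]). Node $i$ *dominates* node $j$ if every path from $0$ to $j$ contains $i$. An edge $(j,i)$ is a *back edge* if $i$ dominates $j$, and a *forward edge* otherwise. The digraph $\bar{\mathcal G}$ is *reducible* if its forward edges contain no cycle.

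This notion is unrelated to the reducibility of matrices. Acyclic digraphs are reducible. So are trees with two-way links among the followers, and directed rings with one entry.

Our observer also works under the following alternative to reducibility.

**Assumption 3.** There are constants $\beta_i>0$ such that $\beta_i\sum_{j=0}^Na_{ij}(t)\ge\sum_{j=1}^N\beta_ja_{ji}(t)$ for all $t$ and $i=1,\dots,N$.

**Remark 2.** Assumption 3 holds with $\beta_i=1$ if the weights among the followers are symmetric or balanced at each time. It also holds for all constant weights satisfying Assumption 1. In that case the follower block $H$ of the Laplacian is a nonsingular M-matrix, and one can take $\beta^T=\mathbf 1^TH^{-1}$.

## III. Adaptive Distributed Observer for a Leader of Unknown Order

We take $n=1$. For $n>1$, one copy of the observer is used for each component. Under Assumption 2,

$$q_0(t)=\sum_{p=1}^{l}A_pe^{\jmath\omega_pt} \tag{5}$$

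with distinct real $\omega_p$ and nonzero complex $A_p$.

Follower $i$ is given a positive integer $\ell_i$, and we put $\ell_0=0$. We consider two cases.

- **(R)** $\bar{\mathcal G}$ is reducible, and $\ell_i$ is the length of a shortest path from $0$ to $i$.
- **(B)** Assumption 3 holds, and the $\ell_i$ are arbitrary, for instance all equal to one.

For $k\ge0$, let $L=2^k$, and call $I_k=[L,2L)$ the $k$th *epoch*. We set $\eta_i=0$ for $t<2$. For $k\ge1$, let

$$\Omega_k=\{\omega\in L^{-2}\mathbb Z:\ |\omega|\le\ln k\}.$$

Let $\psi(t)\in\mathbb R^\nu$ list the functions $\pm\cos\omega t$ and $\pm\sin\omega t$ for $\omega\in\Omega_k$. Then $\ln\nu=O(k)$. Let $\Delta$ be the probability simplex of $\mathbb R^\nu$, and define

$$\mathcal B_k=\{\psi^T\vartheta:\vartheta\in\Delta\},\qquad \Phi(x)=\ln\Big(\frac1\nu\sum_{p=1}^\nu e^{x_p}\Big).$$

The set $\mathcal B_k$ is convex and symmetric, and $\nabla\Phi(x)\in\Delta$. On $I_k$, the observer is

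$$\dot x_i=-\sigma_ix_i+\gamma_i\psi(t)\bar e_i,\qquad x_i(L)=0, \tag{6a}$$

$$\eta_i=h_i(t)+r_i\psi(t)^T\theta_i,\qquad\theta_i=\nabla\Phi(x_i), \tag{6b}$$

where $\bar e_i$ is $e_i$ saturated at $\pm k^2$, and

$$\gamma_i=L^{-1/(2\ell_i+1)},\qquad\sigma_i=L^{-1/(2\ell_i)}. \tag{7}$$

Thus a follower with a larger $\ell_i$ adapts faster. It remains to specify the radius $r_i$ and the center $h_i$.

*The radius.* Each epoch starts with $r_i=\ell_i/k$. If $\int_L^t|\bar e_i|ds$ reaches $2^{-\sqrt k}L$, follower $i$ has an *alarm* and uses $r_i=2k\ell_i$ for the rest of the epoch. Alarms are not transmitted.

*The center.* At time $L$, follower $i$ computes from its own past output

$$F_i(\omega)=\frac2L\int_{I_{k-1}}\eta_i(t)e^{-\jmath\omega t}dt,\qquad\omega\in\Omega_k.$$

It selects a grid point maximizing $|F_i|$, removes all grid points within $1/k$ of it, and repeats. A point is selected only if $|F_i|\ge1/k$ there. With the selected points $\hat\omega_p$ and $\hat A_p=F_i(\hat\omega_p)$, it sets

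$$h_i(t)=\mathrm{Re}\sum_p\hat A_pe^{\jmath\hat\omega_pt},$$

unless $2\sum_p|\hat A_p|>k$, in which case $h_i=0$. Hence $h_i\in k\mathcal B_k$ always.

Between alarms, the interconnection of (3) and (6) is a locally Lipschitz differential equation, and each epoch has at most $N$ alarms. Whatever the input, (6a) gives $\|x_i\|_\infty\le k^2\gamma_i/\sigma_i$ and $\|\dot x_i\|_\infty\le2k^2\gamma_i$. So there is a unique solution on $[0,\infty)$. Since $\dot\theta_{i,p}=\theta_{i,p}(\dot x_{i,p}-\theta_i^T\dot x_i)$, we have on $I_k$

$$\|x_i\|_\infty\le k^2\gamma_i/\sigma_i,\qquad\|\dot\theta_i\|_1\le4k^2\gamma_i,\qquad|\eta_i|=O(k). \tag{8}$$

In the asymptotic estimates below, $k$ is large. The constants in $O(\cdot)$ and the exponents $c>0$ may depend on the leader, the network and the disturbance, but not on $k$. They may change from line to line.

We first establish a dissipation inequality for a single follower.

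**Lemma 1.** For every interval $J\subset I_k$ and every continuous, piecewise $C^1$ function $\vartheta:J\to\Delta$,

$$\frac1L\int_J\bar e_i\psi^T(\vartheta-\theta_i)dt\le\frac{k^2}{\sigma_i}\Big(\frac4L+\sup_J\|\dot\vartheta\|_1\Big)+\frac{\sigma_i}{\gamma_i}\ln\nu.$$

*Proof.* Drop the index $i$. By (6a),

$$\gamma\bar e\,\psi^T(\vartheta-\theta)=\frac d{dt}\big(x^T\vartheta-\Phi(x)\big)-x^T\dot\vartheta+\sigma x^T(\vartheta-\theta).$$

We have $|x^T\vartheta-\Phi(x)|\le2\|x\|_\infty$. Since $x_p-\ln\theta_p$ does not depend on $p$,

$$x^T(\vartheta-\theta)=\sum_p\vartheta_p\ln\theta_p-\sum_p\theta_p\ln\theta_p\le\ln\nu.$$

Integrate over $J$, use (8), and divide by $\gamma L$. ∎

The next lemma extends smallness from the times when a link is active to a whole window. Estimates of this kind are classical [20]. We use the Remez inequality [21]: if $P$ is a polynomial of degree at most $p$, $W$ is an interval and $E\subset W$ has positive measure, then $\sup_W|P|\le(4|W|/|E|)^p\sup_E|P|$.

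**Lemma 2.** Let $W$ be an interval of length $T$, let $0\le b(t)\le\bar a$ with $\int_Wb\ge\delta$, and put $K=8\bar aT/\delta$. If $|f^{(p)}|\le R\,\Omega^p$ on $W$ for all $p\ge0$, then

$$\sup_W|f|\le2e^{K^2\Omega T}R^{1/2}\Big(\frac2\delta\int_Wbf^2\Big)^{1/4}.$$

*Proof.* By scaling, take $R=1$. Let $z=(\frac2\delta\int_Wbf^2)^{1/2}$. The claim is trivial if $z>1$.

By Chebyshev's inequality, $E=\{t\in W:|f(t)|\le z\}$ satisfies $\int_Eb\ge\delta/2$. Hence $4T/|E|\le K$, and also $K\ge8$. For $p\ge1$, a Taylor polynomial of $f$ of degree $p-1$ has error at most $\rho=(\Omega T)^p/p!$ on $W$. Applying the Remez inequality to it gives

$$\sup_W|f|\le\rho+K^{p-1}(z+\rho)\le K^{p-1}z+K^p\rho\le K^{p-1}z+K^{-p}e^{K^2\Omega T}.$$

If $z=0$, let $p\to\infty$. Otherwise choose $p$ with $K^{p-1}\le z^{-1/2}<K^p$. ∎

We now show that accuracy on average in one epoch gives an accurate center in the next.

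**Lemma 3.** Let $\epsilon_k\ge2^{-k}$ and $k\epsilon_k\to0$. Suppose $\frac1L\int_{I_{k-1}}|\eta_i-q_0|=O(\epsilon_k)$. Then, for large $k$, follower $i$ selects exactly $l$ frequencies and, after reordering,

$$L|\hat\omega_p-\omega_p|+|\hat A_p-A_p|=O(\sqrt{\epsilon_k}). \tag{9}$$

Moreover, $q_0-h_i=g+O(1/L)$ uniformly on $I_k$, for some $g\in O(\sqrt{\epsilon_k})\mathcal B_k$.

*Proof.* Let

$$D(u)=2\int_{1/2}^1e^{\jmath us}ds=e^{3\jmath u/4}\,\frac{\sin(u/4)}{u/4}.$$

Then $|D(u)|\le4/|u|$, $|D(u)-1|\le|u|$, and $|D(u)|\le1-c\min\{u^2,1\}$. Uniformly in $\omega$,

$$F_i(\omega)=\sum_pA_pD\big(L(\omega_p-\omega)\big)+O(\epsilon_k).$$

Call the grid points within $L^{-1/2}$ of $\omega_p$ the $p$th cluster. Outside the clusters, $|F_i|=O(L^{-1/2}+\epsilon_k)<1/k$. In the $p$th cluster, the other terms of the sum contribute $O(1/L)$. The grid point nearest to $\omega_p$ therefore has $|F_i|\ge|A_p|-O(\epsilon_k)>1/k$.

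The clusters have diameter less than $1/k$ and are more than $1/k$ apart. So exactly one point $\hat\omega_p$ is selected in each, and it maximizes $|F_i|$ there. With $u_p=L(\omega_p-\hat\omega_p)$, this gives $|D(u_p)|\ge1-O(\epsilon_k)$. Hence $u_p=O(\sqrt{\epsilon_k})$, and (9) follows. In particular, $2\sum_p|\hat A_p|\le k$.

Next write

$$q_0(t)-h_i(t)=\mathrm{Re}\sum_pe^{\jmath\hat\omega_pt}g_p(t/L),\qquad g_p(s)=A_pe^{\jmath u_ps}-\hat A_p.$$

On $[0,\pi]$, the functions $g_p$, $g_p'$ and $g_p''$ are $O(\sqrt{\epsilon_k})$. Two integrations by parts show that the coefficient of $\cos\mu s$ in the cosine series of $g_p$ is $O(\sqrt{\epsilon_k}/(1+\mu^2))$. Truncating at $\mu=L$ causes an error $O(1/L)$. The remaining terms have frequencies $\hat\omega_p\pm\mu/L\in\Omega_k$, and the moduli of their coefficients sum to $O(\sqrt{\epsilon_k})$. Since $t/L\in[0,\pi]$ on $I_k$, the claim follows. ∎

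The topology enters only through the following lemma.

**Lemma 4.** Let Assumptions 1 and 2 and either (R) or (B) hold, and let the $d_i$ be negligible. Let $\epsilon_k$ be one of the sequences $2^{-k}$ and $2^{-\sqrt k}$. Call a real sequence *small* if it is bounded above by $O(\epsilon_k^c)$ for some $c>0$. Given intervals $J_k\subset I_k$, write $\langle g\rangle=\frac1L\int_{J_k}g$. Suppose that

$$\langle\bar e_j(\eta_i-\eta_j)\rangle\ \text{ is small whenever }\ \ell_i<\ell_j,\quad i,j\in\{0,\dots,N\}. \tag{10}$$

Then $\langle|\eta_j-q_0|\rangle$ is small for every $j$.

*Proof.* Nonnegative small sequences remain small under finite sums, positive powers and multiplication by powers of $k$. By (8), $|e_j^0|=O(k)\le k^2$, so $|\bar e_j-e_j^0|\le|d_j|$. Also $\langle|d_j|\rangle=O(2^{-ck})$. Thus (10) holds with $e_j^0$ in place of $\bar e_j$.

Cut $J_k$ into consecutive windows $W$ of length $T$. Discard the remainder and the windows containing an alarm. The discarded set has length at most $(N+1)T$, so it contributes $O(k/L)$ to any $\langle|\eta_i-\eta_j|\rangle$.

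On a retained window, freeze $\theta_i$ at its value at the left endpoint. By (8), this changes $\eta_i$ by $O(k^3\gamma_i)=O(2^{-ck})$. The frozen functions and $q_0$ satisfy the hypothesis of Lemma 2 with $R=O(k)$ and $\Omega=\ln k$. Hence there is a constant $\kappa$ such that

$$\sup_W|\eta_i-\eta_j|\le k^\kappa\Big(\int_Wb\,(\eta_i-\eta_j)^2\Big)^{1/4}+O(2^{-ck}), \tag{11}$$

uniformly in $W$, in $i,j$, and in functions $b$ as in Lemma 2. There are at most $L/T$ windows. By Hölder's inequality, any numbers $\mu_W\ge0$ therefore satisfy

$$\frac TL\sum_W\mu_W^{1/4}\le\Big(\frac TL\sum_W\mu_W\Big)^{1/4}. \tag{12}$$

*Case (B).* Multiply the identity

$$2(\eta_j-\eta_i)(q_0-\eta_i)=(\eta_j-\eta_i)^2+(\eta_i-q_0)^2-(\eta_j-q_0)^2$$

by $\beta_ia_{ij}$ and sum. Assumption 3 gives

$$\sum_{i=1}^N\sum_{j=0}^N\beta_ia_{ij}(\eta_j-\eta_i)^2\le2\sum_{i=1}^N\beta_ie_i^0(q_0-\eta_i).$$

Put $\mu_W=\sum_{i,j}\int_Wa_{ij}(\eta_j-\eta_i)^2$. By (10), $\frac1L\sum_W\mu_W$ is small. On each retained window, apply (11) with $b=a_{ij}$ along the spanning tree of Assumption 1. This gives

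$$\sup_W|\eta_j-q_0|\le Nk^\kappa\mu_W^{1/4}+O(2^{-ck}).$$

The conclusion follows from (12).

*Case (R).* Write $\eta_j\approx\eta_i$ if $\langle|\eta_j-\eta_i|\rangle$ is small. Let $\mathcal D_i$ be the set of nodes dominated by $i$. We prove

$$\eta_j\approx\eta_i\quad\text{for all }j\in\mathcal D_i \tag{13}$$

by induction on decreasing $\ell_i$. The case $i=0$ is the lemma.

Fix $i$. Treat the nodes $j\in\mathcal D_i\setminus\{i\}$ in a topological order of the forward edges, which exists by reducibility. Each such $j$ has $\ell_j>\ell_i$, since a shortest path from $0$ to $j$ contains $i$. Consider an edge $(p,j)$.

- If it is a back edge, then $p\in\mathcal D_j$. So $\eta_p\approx\eta_j$ by the induction hypothesis for $j$.
- If it is a forward edge, note that $p\in\mathcal D_i$, because a path to $p$ avoiding $i$ would give a path to $j$ avoiding $i$. Thus $p=i$ or $p$ has already been treated, and $\eta_p\approx\eta_i$.

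Let $b_j(t)$ be the total weight of the forward edges into $j$. Then

$$e_j^0=b_j(\eta_i-\eta_j)+\sum_{(p,j)\ \mathrm{forward}}a_{jp}(\eta_p-\eta_i)+\sum_{(p,j)\ \mathrm{back}}a_{jp}(\eta_p-\eta_j).$$

Multiply by $\eta_i-\eta_j=O(k)$ and average. By (10) and the two observations above, $\langle b_j(\eta_i-\eta_j)^2\rangle$ is small.

Every edge $(p,j)$ of a spanning tree rooted at $0$ is forward, because the tree path to $p$ avoids $j$. So Assumption 1 gives $\int_Wb_j\ge\delta$ on every window. Now (11) with $b=b_j$ and (12) give $\eta_j\approx\eta_i$. This proves (13). ∎

**Theorem 1.** Let Assumptions 1 and 2 and either (R) or (B) hold, and let the $d_i$ be negligible. Then the observer (6) has the following properties.

(i) Only finitely many alarms occur.

(ii) For large $k$, every follower selects exactly $l$ frequencies, and $L|\hat\omega_p-\omega_p|+|\hat A_p-A_p|=O(L^{-c})$ for some $c>0$.

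(iii) Each $\eta_i-q_0$ is vanishing, and $|\eta_i(t)-q_0(t)|=O(1/\ln t)$.

*Proof.* Put $h_0=q_0$ and $r_0=0$, and read $r_0\theta_0$ as zero.

*Step 1: one follower against a slower node.* Let $\ell_i<\ell_j$. Let $J\subset I_k$ be an interval on which $r_i<r_j$ are constant, and suppose

$$h_i-h_j=(r_j-r_i)\psi^T\vartheta_*+O(1/L)\ \text{ on }I_k,\quad\text{for some }\vartheta_*\in\Delta. \tag{14}$$

Then $\vartheta=\big((r_j-r_i)\vartheta_*+r_i\theta_i\big)/r_j$ takes values in $\Delta$, and

$$\eta_i-\eta_j=r_j\psi^T(\vartheta-\theta_j)+O(1/L).$$

If $i=0$, then $\vartheta$ is constant. Otherwise $\|\dot\vartheta\|_1\le4k^2\gamma_i$ by (8). By (7), $1/(\sigma_jL)$ and $\sigma_j/\gamma_j$ are negative powers of $L$. So is $\gamma_i/\sigma_j$ for $i\ge1$, because $2\ell_i+1<2\ell_j$. Lemma 1 therefore gives

$$\frac1L\int_J\bar e_j(\eta_i-\eta_j)dt\le O(2^{-ck}). \tag{15}$$

*Step 2: accuracy on average, whatever the centers.* We verify (10) with $J_k=I_k$ and $\epsilon_k=2^{-\sqrt k}$. Let $\ell_i<\ell_j$.

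Up to the alarm of follower $j$, or on all of $I_k$ if it has none, $\int|\bar e_j|\le2^{-\sqrt k}L$. This part contributes $O(k2^{-\sqrt k})$ to (10).

After the alarm, $r_j-r_i\ge2k$. All centers of followers lie in $k\mathcal B_k$. Rounding the frequencies in (5) to the grid shows that $h_0$ is within $O(1/L)$ of $k\mathcal B_k$ on $I_k$. So (14) holds on each of the at most two remaining intervals on which $r_i$ is constant, and (15) applies there.

Lemma 4 now gives

$$\frac1L\int_{I_k}|\eta_j-q_0|=O(2^{-c\sqrt k})\quad\text{for all }j.$$

By Lemma 3, for all large $k$ and all $i,j\ge0$, the difference $h_i-h_j$ is within $O(1/L)$ of $k^{-1}\mathcal B_k$ on $I_k$.

*Step 3: the alarms stop.* Let $t_k$ be the time of the first alarm of any follower in $I_k$, with $t_k=2L$ if there is none. Put $J_k=[L,t_k)$.

On $J_k$, we have $r_j-r_i\ge1/k$ whenever $\ell_i<\ell_j$. By Step 2, (14) holds, and hence so does (15). Lemma 4 with $\epsilon_k=2^{-k}$ gives

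$$\frac1L\int_{J_k}|\eta_j-q_0|=O(2^{-ck})\quad\text{for all }j. \tag{16}$$

By (3), $\frac1L\int_{J_k}|\bar e_j|=O(2^{-ck})$ as well. For large $k$ this is less than $2^{-\sqrt k}$, so no alarm can occur at $t_k$. This proves (i), and $J_k=I_k$ for large $k$.

Summing (16) over the epochs shows that $\eta_j-q_0$ is negligible. Lemma 3 with $\epsilon_k=2^{-ck}$ gives (ii). Finally, on $I_k$,

$$|\eta_j-q_0|\le|h_j-q_0|+\ell_j/k=O(1/k),$$

which proves (iii). ∎

**Remark 3.** The observer does not use $N$, $\bar a$, $T$, $\delta$, $\beta_i$ or any information on the leader. On the other hand, it has $O(t^2\ln\ln t)$ states at time $t$, and $x_i$ is not claimed to be bounded uniformly in $k$. In these respects the finite-dimensional observers of [1], [7]–[9] are preferable where they apply.

## IV. Necessity of the Reducibility Condition

We now show that a loop with two entries allows groups of followers to sustain one another on false leader signals. The next lemma is a form of the forbidden subgraph theorem of Hecht and Ullman [11]. It is proved in the Appendix.

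**Lemma 5.** If $\bar{\mathcal G}$ is not reducible, its nodes can be partitioned into sets $\mathcal V_0,\mathcal V_1,\mathcal V_2$, spanned by trees with roots $0,b_1,b_2$ respectively, with the following property. For $\mu=1,2$, there are edges $(p_\mu,b_\mu)$ and $(p_\mu',b_\mu)$ with $p_\mu\in\mathcal V_0$ and $p_\mu'\in\mathcal V_{3-\mu}$.

**Theorem 2.** Suppose that $\bar{\mathcal G}$ is not reducible, and that $\mathcal F$ contains three signals

$$u_\mu(t)=w(t)+\sin(t-\phi_\mu)\,\xi,\qquad\phi_\mu=2\pi\mu/3,\quad\mu=0,1,2, \tag{17}$$

where $w$ is any signal and $\xi\in\mathbb R^n$ is nonzero.

(i) Problem 1 is not solvable, even if the weights are restricted to be smooth and $2\pi$-periodic.

(ii) If $n=1$, no local observers achieve even $\eta_i-q_0\to0$ for all $q_0\in\mathcal F$, all weights satisfying Assumption 1, and all disturbances that are zero after a finite time.

*Proof.* Part (i). Suppose that some local observers solve the problem. For $\mu=1,2$, choose a smooth, $2\pi$-periodic function $\chi_\mu\ge0$, not identically zero, supported where $|t-\phi_\mu|\le1/4$ modulo $2\pi$. The formula $\sin(s\pm2\pi/3)=-\frac12\sin s\pm\frac{\sqrt3}2\cos s$ shows that, on this support,

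$$u_\mu=\lambda_\mu u_0+(1-\lambda_\mu)u_{3-\mu},\qquad\lambda_\mu=\frac12-(-1)^\mu\frac{\sqrt3}2\tan(t-\phi_\mu)\in[0.27,0.73]. \tag{18}$$

Define a first network as follows. The edges of the three trees of Lemma 5 have weight $1$, the edge $(p_\mu,b_\mu)$ has weight $\chi_\mu$, and all other weights are zero. Assumption 1 holds with $T=2\pi$. For $\mu=0,1,2$, let $(\eta_i^\mu)_{i=0}^N$ be a solution on this network with leader signal $u_\mu$ and no disturbance. By hypothesis, each $\eta_i^\mu-u_\mu$ is vanishing.

Define a second network by changing the weight of $(p_\mu,b_\mu)$ to $\chi_\mu\lambda_\mu$ and that of $(p_\mu',b_\mu)$ to $\chi_\mu(1-\lambda_\mu)$, for $\mu=1,2$. These weights are smooth and $2\pi$-periodic, and they satisfy Assumption 1 by (18). Take the leader signal $u_0$ and the disturbances

$$d_{b_\mu}=\chi_\mu\Big(\eta_{p_\mu}^\mu-\lambda_\mu\eta_{p_\mu}^0-(1-\lambda_\mu)\eta_{p_\mu'}^{3-\mu}\Big),\qquad\mu=1,2, \tag{19}$$

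with all other $d_i$ zero. By (18), these disturbances are vanishing.

We claim that setting $\eta_i=\eta_i^\mu$ for $i\in\mathcal V_\mu$ gives a solution on the second network. A follower $i\in\mathcal V_\mu$ other than $b_1,b_2$ hears only its parent, which lies in $\mathcal V_\mu$. So it has the same input as in the solution $\eta^\mu$. By (19), follower $b_\mu$ receives

$$\chi_\mu\Big(\lambda_\mu\eta_{p_\mu}^0+(1-\lambda_\mu)\eta_{p_\mu'}^{3-\mu}-\eta_{b_\mu}^\mu\Big)+d_{b_\mu}=\chi_\mu\big(\eta_{p_\mu}^\mu-\eta_{b_\mu}^\mu\big),$$

which is also its input in $\eta^\mu$. This proves the claim.

Along this solution, $\eta_{b_1}-u_1\to0$, while the leader signal is $u_0$. Since $u_1-u_0$ does not tend to zero, we have a contradiction.

Part (ii). Repeat the construction, now knowing only that $\eta_i^\mu-u_\mu\to0$. On the support of $\chi_\mu$, we have $|u_0-u_{3-\mu}|\ge\sqrt3\,|\xi|\cos(1/4)$. Hence, for large $t$ in this support,

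$$\lambda_\mu'=\frac{\eta_{p_\mu}^\mu-\eta_{p_\mu'}^{3-\mu}}{\eta_{p_\mu}^0-\eta_{p_\mu'}^{3-\mu}}$$

is well defined, and $\lambda_\mu'-\lambda_\mu\to0$. Choose $t_0$ so that $\lambda_\mu'\in[1/4,3/4]$ after $t_0$, and replace $\lambda_\mu$ by $\lambda_\mu'$ from then on. Assumption 1 still holds, and (19) is zero after $t_0$. The same contradiction follows. ∎

The signals (17) also arise when the whole state is measured and only the system matrix is uncertain. Fix $0<\varepsilon<1$ and, for $\mu=0,1,2$, let

$$S_*=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P_\mu=\begin{bmatrix}1&0\\-\varepsilon\sin\phi_\mu&1+\varepsilon\cos\phi_\mu\end{bmatrix},\qquad S_\mu=P_\mu S_*P_\mu^{-1}. \tag{20}$$

Each $S_\mu$ satisfies Assumption 2 and tends to $S_*$ as $\varepsilon\to0$. We can now state our main result.

**Theorem 3.** For any $n\ge1$ and $0<\varepsilon<1$, the following are equivalent.

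(a) $\bar{\mathcal G}$ is reducible.

(b) Problem 1 is solvable for $\mathcal F_n$, that is, with $m$, $S$ and $C$ all unknown.

(c) Problem 1 is solvable for the family of outputs of (2) with $C=I_2$ and $S\in\{S_0,S_1,S_2\}$.

*Proof.* By Theorem 1, (a) implies (b) and (c).

The family in (b) contains (17) with $w=0$. For (c), take $w=\mathrm{col}(\cos t,\sin t)$ and $\xi=\mathrm{col}(0,\varepsilon)$. Then $u_\mu=P_\mu w$, so $\dot u_\mu=S_\mu u_\mu$, and this family also contains (17). By Theorem 2, each of (b) and (c) implies (a). ∎

**Remark 4.** By Remark 1, statement (c) would hold on every $\bar{\mathcal G}$ if only one of the three matrices were allowed. An arbitrarily small uncertainty thus changes the required graph condition from a spanning tree to reducibility. By (b), complete ignorance of a neutrally stable leader's model changes it no further.

## V. Leader-Following Consensus of Multiple EL Systems

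We now drive the observer (6) by the measured signal (4), so that no controller variable is exchanged. For $p=0,1,2$, define componentwise

$$\eta_i^{[p]}=h_i^{(p)}+r_i\big(\psi^{(p)}\big)^T\theta_i,$$

with $\eta_i^{[p]}=0$ for $t<2$. These are the derivatives of (6b) with $\theta_i$ frozen, and they are available to follower $i$. We smooth the estimate and track it by the adaptive law of Slotine and Li [19]:

$$\ddot z_i=\eta_i^{[2]}+2\big(\eta_i^{[1]}-\dot z_i\big)+(\eta_i-z_i), \tag{21a}$$

$$\dot q_{ri}=\dot z_i-\alpha(q_i-z_i),\qquad s_i=\dot q_i-\dot q_{ri}, \tag{21b}$$

$$\tau_i=-K_is_i+Y_i\hat\Theta_i,\qquad\dot{\hat\Theta}_i=-\Lambda_i^{-1}Y_i^Ts_i. \tag{21c}$$

Here $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$, $\alpha>0$, and $K_i,\Lambda_i$ are symmetric positive definite.

**Theorem 4.** Problem 2 is solvable if and only if $\bar{\mathcal G}$ is reducible. In that case it is solved by (4), (6) and (21), with $\ell_i$ as in (R). On any $\bar{\mathcal G}$, the same law with $\ell_i=1$ meets the requirements of Problem 2 for all weights satisfying Assumptions 1 and 3.

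*Proof.* *Necessity.* With its initial condition fixed, each controlled follower is a causal system from $e_i$ to $q_i$. A solution of Problem 2 is therefore a solution of Problem 1 for $\mathcal F_n$, with $\eta_i=q_i$. By Theorem 3, $\bar{\mathcal G}$ is reducible.

*Sufficiency, in both cases.* We first show that $q_i-\eta_i$ is negligible whatever the input $e_i$. For each component, let $\zeta_i=\mathrm{col}(z_i-\eta_i,\ \dot z_i-\eta_i^{[1]})$. Between jumps,

$$\dot\zeta_i=\begin{bmatrix}0&1\\-1&-2\end{bmatrix}\zeta_i-r_i\begin{bmatrix}\psi^T\\\dot\psi^T\end{bmatrix}\dot\theta_i.$$

The matrix is Hurwitz, and by (8) the forcing term is $O(k^4\gamma_i)$ on $I_k$. Also, $\zeta_i$ jumps at most twice per epoch, by $O(k^2)$ each time. Hence

$$\int_0^t\|\zeta_i\|ds=O\Big(1+\sum_{1\le k\le\log_2t}\big(k^4\,2^{k-k/(2\ell_i+1)}+k^2\big)\Big)=O(t^{1-c}).$$

So $z_i-\eta_i$ is negligible.

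Let $\tilde\Theta_i=\hat\Theta_i-\Theta_i$. From (1) and (21),

$$M_i\dot s_i=-C_is_i-K_is_i+Y_i\tilde\Theta_i. \tag{22}$$

The function $V_i=\frac12(s_i^TM_is_i+\tilde\Theta_i^T\Lambda_i\tilde\Theta_i)$ satisfies $\dot V_i=-s_i^TK_is_i$. Thus $s_i$ and $\tilde\Theta_i$ are bounded, and $s_i$ is square integrable. By (21b),

$$\frac d{dt}(q_i-z_i)=-\alpha(q_i-z_i)+s_i. \tag{23}$$

These bounds and (8) exclude finite escape. By (23), $q_i-z_i$ is square integrable and tends to zero. Hence $q_i-\eta_i$ is negligible.

Consequently, (4) has the form (3) with the negligible disturbance

$$d_i+\sum_{j=0}^Na_{ij}\big((q_j-\eta_j)-(q_i-\eta_i)\big),$$

and Theorem 1 applies along the solution. In particular, $q_i-q_0$ is negligible.

By Theorem 1(ii), $h_i^{(p)}-q_0^{(p)}\to0$ for $p=0,1,2$. By Theorem 1(i), $\eta_i^{[p]}-h_i^{(p)}=O((\ln k)^p/k)$ on $I_k$. Thus $\eta_i^{[p]}-q_0^{(p)}\to0$. By (21a), $z_i-q_0$ and its first two derivatives tend to zero, and so $q_i-q_0\to0$.

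It follows that $q_i$, $\dot q_i$, $\dot q_{ri}$ and $\ddot q_{ri}$ are bounded. By (22), $\dot s_i$ is bounded, and Barbalat's lemma gives $s_i\to0$. Then (23) gives $\dot q_i-\dot q_0\to0$. ∎

## VI. Two Examples

**Example 1.** Consider the string $0\to1\rightleftarrows2\rightleftarrows\cdots\rightleftarrows N$ with $N\ge2$, where the two directions of each link have independent weights. Every edge $(i+1,i)$ is a back edge, so the digraph is reducible. Problem 2 is solved with $\ell_i=i$.

Now add the edge $(0,N)$. No follower dominates another any longer, so the cycle $1\rightleftarrows2$ consists of forward edges. By Theorem 4, Problem 2 becomes unsolvable. Thus an additional link from the leader itself can destroy solvability. If $a_{i,i+1}(t)=a_{i+1,i}(t)$ for $1\le i<N$, Assumption 3 holds and our control law works again.

**Example 2.** The obstruction also occurs for the leader of [1], where only a frequency is unknown and the state is measured. Identify $\mathbb R^2$ with $\mathbb C$, and let $\dot v=\jmath\omega v$ and $q_0=v$, where $\omega$ is one of two distinct known numbers $\omega_a,\omega_b$. Take three followers, with edges from the leader to each of them and between every ordered pair of them.

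Suppose that some local observers converge for all such leaders, all weights satisfying Assumption 1, and all disturbances of finite duration. Put

$$u_0=2e^{\jmath\omega_at},\qquad u_i=e^{\jmath(\omega_bt+2\pi i/3)},\quad i=1,2,3.$$

Up to rotation, this configuration is periodic. Once per period $u_0=2u_i$, and then $u_i$ has barycentric coordinates $(3/5,1/5,1/5)$ in the nondegenerate triangle formed by $u_0$ and the other two points. Choose a nonzero continuous periodic $\chi_i\ge0$, supported so near these times that the triangle stays nondegenerate and the coordinates exceed $1/10$.

Let $\eta_i$ be the output of follower $i$ on the undisturbed star network $a_{j0}=\chi_j$ with leader signal $u_i$. Then $\eta_i-u_i\to0$. Put $\eta_0=u_0$. For large $t$ in the support of $\chi_i$, the point $u_i$ has barycentric coordinates $\lambda_{ij}\ge1/20$ with respect to the three points $\eta_j$, $j\ne i$. The weights $a_{ij}=\chi_i\lambda_{ij}$ then give $e_i^0=\chi_i(u_i-\eta_i)$, which is the input that produced $\eta_i$. On the initial interval, use the star weights and $d_i=\chi_i(u_i-u_0)$.

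These weights satisfy Assumption 1. We have obtained a solution with leader $u_0$ in which all three followers lock onto the wrong frequency, a contradiction. So no observer with the information structure (3) extends the result of [1] to all jointly connected directed networks while recovering from finite-duration disturbances.

## VII. Conclusion

We have determined the digraphs on which an uncertain, neutrally stable leader can be followed from summed relative outputs, for all bounded jointly connected weights and all vanishing disturbances. They are exactly the reducible ones, both for distributed observers and for uncertain EL systems. For weights that are symmetric or balanced among the followers, or constant, joint connectivity suffices.

The necessity proof uses continuously varying weights, and it does not cover switching with a fixed dwell time. We also leave open whether the common clock and the distances $\ell_i$ can be removed, and whether a fixed observer dimension suffices when the leader's order is known.

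## Appendix

*Proof of Lemma 5.* Let $Z$ be a simple cycle of forward edges. Let $\mathcal A$ be the set of nodes that dominate every node of $Z$. It contains $0$. It contains no node of $Z$, since the edge of $Z$ entering such a node would be a back edge.

Choose $a\in\mathcal A$ with the least distance to $Z$. No node other than $a$ lies on all paths from $a$ to $Z$, because such a node would belong to $\mathcal A$ and be closer to $Z$. By the fan version of Menger's theorem, there are two paths from $a$ to $Z$ that share only $a$ and meet $Z$ only at their endpoints $b_1\ne b_2$. Let $p_\mu$ be the predecessor of $b_\mu$ on the corresponding path.

A simple path from $0$ to $a$ meets the union of these two paths and $Z$ only at $a$, since otherwise some path from $0$ to $Z$ would avoid $a$. Hence the three paths, with $b_1$ and $b_2$ removed, form a tree rooted at $0$.

Let $p_\mu'$ be the predecessor of $b_\mu$ on $Z$. Deleting the edges $(p_1',b_1)$ and $(p_2',b_2)$ splits $Z$ into two paths, rooted at $b_1$ and $b_2$. The node $p_\mu'$ lies on the one rooted at $b_{3-\mu}$.

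We now have three disjoint trees with the required edges. While some node lies outside them, reachability from $0$ gives an edge from one of the trees to an outside node. Add that edge and node to that tree. When this process ends, the three trees partition the node set. ∎
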